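# WEAK MERGING OF OPINIONS WHEN THE PRIOR MAY DEPEND ON THE INFORMATION SEQUENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weak merging to a family of measures when the prior may be chosen after the information sequence of countable partitions. If the choice is measurable, or the family is analytic, weak merging in every information sequence forces the family to be dominated. For analytic families we find the exact minimax probability of failure, and show that binary information sequences suffice to force domination. With neither assumption, the implication is independent of the ZFC axioms.

## 1. Introduction and Conventions

An agent whose prior $\tilde\mu$ dominates the true distribution $\mu$ eventually forecasts the whole future almost correctly. This is the merging theorem of Blackwell and Dubins (1962). Kalai and Lehrer (1994) proved its converse (their Theorem 2) and introduced weak merging, which asks for accuracy only one period ahead. Weak merging in a single information sequence does not require absolute continuity. Their Theorem 3 shows, however, that if one prior weakly merges to $\mu$ in every information sequence, then $\mu\ll\tilde\mu$.

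The work closest to ours keeps the information sequence fixed. Lehrer and Smorodinsky (1996) obtained accuracy in almost all periods under a condition weaker than absolute continuity. Kabanov, Liptser and Shiryaev (1977) and Sandroni and Smorodinsky (1999) deduced absolute continuity from fast convergence of one-period forecasts. For processes on a finite alphabet, Ryabko (2010, 2011) gave several descriptions of the families to which a single prior merges, namely the dominated ones. Noguchi (2015) characterized the much larger class of families to which a single prior weakly merges.

In the theorem of Kalai and Lehrer the agent commits to a prior before learning how he will be informed. But a player who knows the monitoring structure of a game can adapt his beliefs to it. Suppose, then, that the truth lies in a family $\mathcal M$, and that for every information sequence *some* prior weakly merges to all members of $\mathcal M$. Must a single prior dominate $\mathcal M$? Their theorem defeats each prior by a sequence built for that prior, whereas one sequence must now defeat all priors at once. We know of no earlier answer.

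Section 2 shows that the answer is yes, for every family, if the prior depends measurably on the information sequence. Only subsequences of one given sequence are needed, and the errors need only stay away from their maximal value. A constant choice of prior gives back the two converse theorems of Kalai and Lehrer.

A second question is what happens when the choice of prior is unrestricted. Section 3 shows that the answer is again yes if $\mathcal M$ is analytic, as all measurably parametrized models are. In fact, the smallest probability of failure that the agent can guarantee is the same whether he moves before or after the information sequence is chosen, and we compute it. Long blocks of observations are not the cause of the failure. For an undominated analytic family, one yes-or-no answer per period is enough to defeat every forecaster.

A third question is whether both regularity assumptions can be dropped. Section 4 shows that the answer is then no under the continuum hypothesis, and yes under Martin's axiom with the negation of that hypothesis.

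Several tools have predecessors. Lemma 2 is a quantitative variant of perfect set constructions for capacities and for singular measures (Dellacherie, 1969–70; Burgess and Mauldin, 1981). For point masses, our use of it amounts to the familiar diagonal argument against a forecaster (Oakes, 1985). Lemma 3 adapts the classical Riesz product. An independence result for a different learning problem is due to Ben-David et al. (2019).

Throughout, $(\Omega,\mathcal B)$ is a measurable space and $\mathcal B$ is countably generated. A *prior* is a probability measure on it. A *mixture* of countably many priors is a convex combination with positive weights. A family of probability measures is *dominated* if all its members are absolutely continuous with respect to one prior. The *singular set* of $\mu$ with respect to $\lambda$ is a $\lambda$-null event $S$ of maximal $\mu$-probability. It is unique up to $\mu$-null events, and we write
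$$\mu^{\perp\lambda}(B)=\mu(B\cap S)=\max\{\mu(B\cap N):\lambda(N)=0\}.$$
This quantity can only decrease when $\lambda$ is replaced by a prior that dominates it.

## 2. Kalai and Lehrer Expanded

We begin with the model, allowing forecasts that need not come from a prior.

**Definition 1:** An *information sequence* $\mathcal P=(\mathcal P_t)_{t\ge1}$ is a sequence of finite or countable partitions of $\Omega$ into events, called cells, such that $\mathcal P_{t+1}$ refines $\mathcal P_t$ and all the cells together generate $\mathcal B$.

We write $P_t(\omega)$ for the cell of $\mathcal P_t$ containing $\omega$, and put $\mathcal F_t=\sigma(\mathcal P_t)$ and $\mathcal F_\infty=\mathcal B$. The field $\mathcal A$ generated by all the cells is countable, and each of its members belongs to some $\mathcal F_t$. Let
$$\|\mu-\mu'\|_t=\sup_{A\in\mathcal F_t}|\mu(A)-\mu'(A)|.$$
This number bounds the difference between the two integrals of any $\mathcal F_t$-measurable function with values in $[0,1]$.

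**Definition 2:** A *rule* $q$ for $\mathcal P$ assigns to every $t$ and $P\in\mathcal P_t$ a measure $q_t(\cdot|P)$ on $\mathcal B$ of total mass at most one. A prior $\tilde\mu$ is identified with the rule that assigns $\tilde\mu(\cdot|P)$ if $\tilde\mu(P)>0$, and the zero measure otherwise. For $t<u\le\infty$, the *error* of $q$ under $\mu$ is the $\mu$-a.s. defined random variable
$$d_{t,u}(\mu,q)(\omega)=\sup_{A\in\mathcal F_u}\big[\mu(A|P_t(\omega))-q_t(A|P_t(\omega))\big].\tag{1}$$
We put $d_t=d_{t,t+1}$. The rule *weakly merges* to $\mu$ in $\mathcal P$ if $d_t\to0$ $\mu$-a.s., and *merges* to $\mu$ if $d_{t,\infty}\to0$ $\mu$-a.s.

The error lies in $[0,1]$ and is nondecreasing in $u$. When the forecast is a probability measure, the error is the total variation distance on $\mathcal F_u$. For finite $u$, with $P=P_t(\omega)$,
$$d_{t,u}(\mu,q)(\omega)=\sum_{C\in\mathcal P_u}\big(\mu(C|P)-q_t(C|P)\big)^+.\tag{2}$$

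For priors these notions agree with those of Kalai and Lehrer, by their Proposition 2 and Remark 4. They also require every cell of positive $\mu$-probability to have positive $\tilde\mu$-probability. Here a prior that violates this requirement simply has error one on that cell.

We use two classical facts. Lévy's theorem says that $E_\mu(f|\mathcal F_t)\to f$ $\mu$-a.s. for bounded measurable $f$. The Blackwell–Dubins theorem says that if $\mu\ll\lambda$, then $\lambda$ merges to $\mu$ in every information sequence. The latter has a known local form (see Ryabko, 2011): if $S$ is the singular set of $\mu$ with respect to $\lambda$, then
$$d_{t,\infty}(\mu,\lambda)\to0\quad\mu\text{-a.s. on }\Omega\setminus S.\tag{3}$$
Indeed, if $\mu(S)<1$, both $\mu$ and $\lambda$ merge to $\mu(\cdot|\Omega\setminus S)$, and the triangle inequality gives (3).

**Definition 3:** Fix an information sequence $\mathcal P$. A *schedule* is a strictly increasing sequence $\tau=(\tau_1,\tau_2,\dots)$ of positive integers. It defines the information sequence $\mathcal P^\tau=(\mathcal P_{\tau_t})_t$, whose one-period errors are denoted by $d^\tau_t$. A *scheme* assigns to each $\tau$ a rule $q^\tau$ for $\mathcal P^\tau$. It is *measurable* if $\tau\mapsto q^\tau_t(A|P)$ is Borel on $\{\tau:\tau_t=n\}$ for all $t$, $n$, $P\in\mathcal P_n$ and $A\in\mathcal A$.

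The schedules form a closed subset of $\mathbb N^{\mathbb N}$, hence a Polish space. A base for its topology consists of the sets $[s]$ of schedules that begin with a finite increasing sequence $s$. Priors $\tilde\mu^\tau$ whose probabilities are Borel functions of $\tau$ form a measurable scheme.

**Theorem 1:** *For every information sequence $\mathcal P$ and every measurable scheme $(q^\tau)$ there is a prior $\lambda$ with the following property. For every probability measure $\mu$, all schedules $\tau$ outside a meager set (depending on $\mu$) satisfy*
$$\limsup_{t\to\infty}d^\tau_t(\mu,q^\tau)=1\quad\mu\text{-a.s. on the singular set of }\mu\text{ with respect to }\lambda.$$
*If all the rules $q^\tau$ come from one prior $\tilde\mu$, one may take $\lambda=\tilde\mu$.*

Together with (3), this says that for a generic schedule the single prior $\lambda$ merges on almost every path on which the scheme's errors stay away from one. The prior is built from limits of the scheme's forecasts. These limits may be only finitely additive, so we need their countably additive parts (Yosida and Hewitt, 1952).

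**Lemma 1:** *Let $r\ge0$ be finitely additive on $\mathcal A$, with $r(\Omega)\le1$. There is a measure $r^*$ on $\mathcal B$, of mass at most one, with the following property. If $r^*(S)=0$, $\rho$ is a probability measure and $\varepsilon>0$, then some $A\in\mathcal A$ satisfies $r(A)<\varepsilon$ and $\rho(S\setminus A)<\varepsilon$. If $r$ is the restriction of a measure on $\mathcal B$, then $r^*$ is that measure.*

**Proof:** Let $r^*(E)$ be the infimum of $\sum_i r(A_i)$ over countable covers of $E$ by members of $\mathcal A$. This is an outer measure. By the additivity of $r$, every member of $\mathcal A$ is Carathéodory measurable, so $r^*$ is a measure on $\mathcal B$. If $r^*(S)=0$, take a cover of $S$ with $\sum_i r(A_i)<\varepsilon$, and let $A$ be the union of sufficiently many of the $A_i$. The last assertion is the uniqueness in Carathéodory's extension theorem. //

**Proof of Theorem 1:** The countably many Borel functions in Definition 3 have continuous restrictions to a common dense $G_\delta$ set $G$ of schedules (Kechris, 1995, Theorem 8.38).

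For each finite increasing sequence $s=(\tau_1,\dots,\tau_t)$ and each $N>\tau_t$, choose a schedule $\tau(s,N)\in G\cap[s,N]$. By diagonalization there is an infinite set $I_s$ of integers along which all the limits
$$r_{s,P}(A)=\lim_{N\in I_s}q_t^{\tau(s,N)}(A|P),\qquad A\in\mathcal A,\ P\in\mathcal P_{\tau_t},$$
exist. Each $r_{s,P}$ is finitely additive. Let $\lambda$ be any prior that dominates the countably many measures $r^*_{s,P}$. If the scheme is given by one prior $\tilde\mu$, each $r^*_{s,P}$ is $\tilde\mu(\cdot|P)$ or zero, so $\lambda=\tilde\mu$ will do.

Now fix $\mu$, and let $S$ be its singular set with respect to $\lambda$. For $m\ge1$, let $O_m$ be the set of $\tau\in G$ such that, for some $t\ge m$,
$$\mu\big(S\cap\{d_t^\tau(\mu,q^\tau)\le1-3/m\}\big)<2^{-m}.$$
We claim that every basic open set contains a nonempty open set $V$ with $V\cap G\subseteq O_m$.

Extend the finite sequence defining the basic open set to $s=(\tau_1,\dots,\tau_t)$, with $t\ge m$ and $\tau_t$ large. By Lévy's theorem we can arrange that there is a finite set $\mathcal C\subseteq\mathcal P_{\tau_t}$ of cells of positive $\mu$-probability such that
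$$\mu(S|P)>1-1/m\ \text{ for }P\in\mathcal C,\qquad \mu\Big(S\setminus\bigcup\mathcal C\Big)<2^{-m}.$$
Since $r^*_{s,P}(S)=0$, Lemma 1 gives for each $P\in\mathcal C$ an event $A_P\in\mathcal A$ with $r_{s,P}(A_P)<1/m$ and $\mu(A_P|P)>1-2/m$. Choose $N\in I_s$ so large that every $A_P$ belongs to $\mathcal F_N$ and the inequalities
$$q_t^{\tau}(A_P|P)<1/m,\qquad P\in\mathcal C,\tag{4}$$
hold at $\tau=\tau(s,N)$. By continuity, (4) holds on $V\cap G$ for some open neighborhood $V\subseteq[s,N]$ of $\tau(s,N)$. For $\tau\in V\cap G$ we have $\tau_{t+1}=N$, so $d^\tau_t>1-3/m$ on $\bigcup\mathcal C$. This proves the claim.

Hence each $O_m$ is comeager, and so is $\bigcap_m O_m$. For $\tau$ in this intersection, the Borel–Cantelli lemma gives $\limsup_t d_t^\tau=1$ $\mu$-a.s. on $S$. //

**Corollary 1:** *For any information sequence $\mathcal P$ and any family $\mathcal M$ of probability measures, the following are equivalent.*

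*(a) $\mathcal M$ is dominated.*

*(b) Some prior merges to every $\mu\in\mathcal M$.*

*(c) There is a measurable scheme such that, for each $\mu\in\mathcal M$, a nonmeager set of schedules satisfies $\limsup_t d_t^\tau(\mu,q^\tau)<1$ $\mu$-a.s.*

**Proof:** The Blackwell–Dubins theorem gives (b) from (a), and a constant scheme gives (c) from (b). Under (c), Theorem 1 shows that the singular set of each $\mu\in\mathcal M$ with respect to $\lambda$ is $\mu$-null. //

**Remark 1:** Suppose that $\tilde\mu$ merges to $\mu$ in $\mathcal P$, or merely that it weakly merges to $\mu$ in every $\mathcal P^\tau$. Theorem 1, with $\lambda=\tilde\mu$, gives $\mu\ll\tilde\mu$. These are the converse statements in Theorems 2 and 3 of Kalai and Lehrer. Their positivity requirement on cells passes from $\mathcal P$ to each $\mathcal P^\tau$.

## 3. Weak Merging to Analytic Families

In this section the agent's choice is unrestricted, and the regularity assumption is placed on the family.

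**Definition 4:** A family $\mathcal M=\{\mu_\theta:\theta\in\Theta\}$ of probability measures is *analytic* if $\Theta$ is a nonempty Polish space and $\theta\mapsto\mu_\theta(A)$ is Borel for every event $A$. Its *singular mass* is
$$\kappa=\inf_\lambda\ \sup_{\mu\in\mathcal M}\mu^{\perp\lambda}(\Omega),\tag{5}$$
where $\lambda$ ranges over all priors.

When $\Omega$ is Polish, every nonempty Borel set of probability measures is an analytic family. A mixture of a minimizing sequence attains the infimum in (5). Hence $\kappa=0$ if and only if $\mathcal M$ is dominated. If $\mathcal M$ contains uncountably many pairwise singular measures, then $\kappa=1$, since any prior is singular to all but countably many of them.

**Theorem 2:** *Let $\mathcal M$ be an analytic family with singular mass $\kappa$.*

*(i) There is a prior $\lambda$ such that, in every information sequence and for every $\mu\in\mathcal M$,*
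$$\mu\big(d_{t,\infty}(\mu,\lambda)\to0\big)\ge1-\kappa.$$

*(ii) For every information sequence $\mathcal P$ there are integers $h(t)>t$ with the following property. For each $c\in(0,\kappa)$ there is a probability measure $\pi$ on $\Theta$ such that every rule $q$ satisfies*
$$\mu_\theta\big(d_{t,h(t)}(\mu_\theta,q)\to1\big)\ge c\quad\text{for }\pi\text{-almost every }\theta.\tag{6}$$

The horizon $h$ and the distribution $\pi$ are chosen before the rule, so (6) applies even to a Bayesian who knows both. The proof rests on the following lemma. Its part (c) says that the data available at time $m_l$ reveal almost nothing about the digits of the parameter beyond the $l$-th.

For $k\ge2$, let $X=\{1,\dots,k\}^{\mathbb N}$, and let $x|l$ be the word formed by the first $l$ digits of $x\in X$.

**Lemma 2:** *Let $\mathcal M$ be analytic, let $\mathcal P$ be an information sequence, and let $0<c<\kappa$ and $k\ge2$. There are a Borel map $x\mapsto\theta(x)$ from $X$ to $\Theta$, positive integers $m_1<m_2<\cdots$, and events $B_s$ indexed by finite words, such that the following hold with $\mu_x=\mu_{\theta(x)}$.*

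*(a) $B_{s1},\dots,B_{sk}$ are disjoint subsets of $B_s$, and $B_s\in\mathcal F_{m_l}$ if $s$ has length $l\ge1$.*

*(b) The event $B_x=\bigcap_l B_{x|l}$ satisfies $\mu_x(B_x)\ge c$.*

*(c) If $x|l=y|l$ and $l\ge1$, then $\|\mu_x-\mu_y\|_{m_l}\le2^{-l}$.*

**Proof:** Refine the Polish topology of $\Theta$, keeping its Borel sets, so that $\theta\mapsto\mu_\theta(A)$ is continuous for every $A\in\mathcal A$ (Kechris, 1995, Theorem 13.11). By Scheffé's lemma, $\theta\mapsto\mu_\theta$ is then continuous for each $\|\cdot\|_n$. Fix a complete compatible metric and a countable base $\mathcal U$ with $\Theta\in\mathcal U$.

Call a pair $(U,B)\in\mathcal U\times\mathcal A$ *small* if some prior $\lambda$ satisfies $\mu_\theta^{\perp\lambda}(B)\le c$ for all $\theta\in U$. Call it *large* otherwise. Since $c<\kappa$, the pair $(\Theta,\Omega)$ is large. Choose one such prior for each of the countably many small pairs, and let $\lambda_0$ be a mixture of them. Then, for any pair $(U,B)$,
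$$\text{if }\mu_\theta^{\perp\lambda_0}(B)>c\text{ for some }\theta\in U,\text{ then }(U,B)\text{ is large.}\tag{7}$$

*Step 1: Splitting a large pair.* Let $(U,B)$ be large. We find $\theta_1,\dots,\theta_k\in U$ and disjoint subsets $B_1,\dots,B_k\in\mathcal A$ of $B$ with $\mu_{\theta_i}^{\perp\lambda_0}(B_i)>c$.

For $i=1,\dots,k$ in turn, apply largeness to a mixture of $\lambda_0,\mu_{\theta_1},\dots,\mu_{\theta_{i-1}}$. This gives $\theta_i\in U$ and an event $N_i\subseteq B$ that is null for all these measures and has $\mu_{\theta_i}(N_i)>c$. Removing $\bigcup_{j>i}N_j$ from $N_i$ does not change $\mu_{\theta_i}(N_i)$, so we may take the $N_i$ to be disjoint.

Given $\delta>0$, choose $A_i\in\mathcal A$ with $\sum_j\mu_{\theta_j}(A_i\triangle N_i)<\delta$, and put
$$B_i=(B\cap A_i)\setminus\bigcup_{j\ne i}A_j.$$
These sets are disjoint, and $N_i\setminus B_i\subseteq\bigcup_j(A_j\triangle N_j)$. So $\mu_{\theta_i}(B_i\cap N_i)>c$ when $\delta$ is small. Since $N_i$ is $\lambda_0$-null, this gives $\mu_{\theta_i}^{\perp\lambda_0}(B_i)>c$.

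*Step 2: The tree.* Assign $(\Theta,\Omega)$ to the empty word. Suppose that large pairs $(U_s,B_s)$ are given for all words of length $l-1$. Split each of them by Step 1, obtaining points $\theta_{si}$ and events $B_{si}$. Choose $m_l>m_{l-1}$ (with $m_0=0$) so that these finitely many events belong to $\mathcal F_{m_l}$.

Next choose a neighborhood $U_{si}\in\mathcal U$ of $\theta_{si}$, of diameter at most $2^{-l}$ and with closure inside $U_s$, such that
$$\mu_\theta(B_{si})>c\quad\text{and}\quad\|\mu_\theta-\mu_{\theta'}\|_{m_l}\le2^{-l}\qquad\text{for all }\theta,\theta'\in U_{si}.$$
By (7), the pair $(U_{si},B_{si})$ is large, so the construction continues.

Let $\theta(x)$ be the unique point of $\bigcap_l U_{x|l}$. This map is continuous, and (a) and (c) hold by construction. The events $B_{x|l}$ decrease and have $\mu_x$-probability above $c$, which gives (b). //

We fix some notation for applying the lemma. Let $dx$ be the uniform distribution on $X$, and let $\pi$ be its image under $x\mapsto\theta(x)$. For each word $s$, let $\mu_s$ be one of the measures $\mu_x$ for which $x$ begins with $s$. On $X\times\Omega$ define
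$$\mathbb P(dx,d\omega)=dx\,\mu_x(d\omega),\qquad \mathbb P_l(dx,d\omega)=dx\,\mu_{x|l}(d\omega),$$
with expectations $\mathbb E$ and $\mathbb E_l$. Under $\mathbb P_l$, the digits $x_{l+1},x_{l+2},\dots$ are independent and uniform, and are independent of $(x|l,\omega)$. By (c), every measurable $\varphi:X\times\Omega\to[0,1]$ that is $\mathcal F_{m_l}$-measurable in $\omega$ satisfies
$$|\mathbb E\varphi-\mathbb E_l\varphi|\le2^{-l}.\tag{8}$$
By (2), errors over finite horizons are jointly measurable in $(\theta,\omega)$. So the sets of parameters described in (6), and in (9) below, are Borel, and it suffices to prove those statements for $\mu_x$ and almost every $x$.

**Proof of Theorem 2:** For (i), let $\lambda$ attain the infimum in (5) and apply (3).

For (ii), first fix $c$. Apply Lemma 2 with $k=2$, and put $h_c(t)=m_{2t}$. Given a rule $q$, let
$$Y_t(x,\omega)=q_t\big(B_{x|2t}\,\big|\,P_t(\omega)\big).$$
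Since $t\le m_t$, this function is $\mathcal F_{m_t}$-measurable in $\omega$. Under $\mathbb P_t$, given $(x|t,\omega)$, the event $B_{x|2t}$ is drawn uniformly from $2^t$ disjoint events. Hence $\mathbb E_tY_t\le2^{-t}$, and (8) gives $\mathbb EY_t\le2^{1-t}$.

It follows that $\sum_tY_t<\infty$ $\mathbb P$-a.s. So for almost every $x$ we have $Y_t(x,\cdot)\to0$ $\mu_x$-a.s. Since $B_x\subseteq B_{x|2t}\in\mathcal F_{h_c(t)}$,
$$d_{t,h_c(t)}(\mu_x,q)\ge\mu_x(B_x|P_t)-Y_t.$$
By Lévy's theorem the right side tends to one $\mu_x$-a.s. on $B_x$. As $\mu_x(B_x)\ge c$, this proves (6) with $h_c$ in place of $h$.

If $\kappa=0$ there is nothing to prove. Otherwise take positive numbers $c_j<\kappa$ increasing to $\kappa$, and put $h(t)=\max_{j\le t}h_{c_j}(t)$. Errors are nondecreasing in the horizon, so this $h$ serves for every $c$. //

Consider now the game in which an agent chooses a rule $q$ and an opponent chooses an information sequence $\mathcal Q$. The agent loses the largest probability that weak merging fails,
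$$L(q,\mathcal Q)=\sup_{\mu\in\mathcal M}\mu\big(d_t(\mu,q)\not\to0\text{ in }\mathcal Q\big).$$

**Corollary 2:** *For an analytic family,*
$$\min_{\text{priors }\tilde\mu}\ \sup_{\mathcal Q}\ L(\tilde\mu,\mathcal Q)\;=\;\max_{\mathcal Q}\ \inf_{\text{rules }q}\ L(q,\mathcal Q)\;=\;\kappa.$$
*The maximum is attained by a subsequence of any given information sequence. In particular, the family is dominated if and only if, in every information sequence, some prior weakly merges to all its members.*

**Proof:** Part (i) of Theorem 2 gives $L(\lambda,\mathcal Q)\le\kappa$ for all $\mathcal Q$. With $h$ as in part (ii), define a schedule by $\tau_1=1$ and $\tau_{t+1}=h(\tau_t)$. Any rule $q$ for $\mathcal P^\tau$ extends arbitrarily to a rule for $\mathcal P$, so (6) gives $L(q,\mathcal P^\tau)\ge\kappa$. Thus $(\lambda,\mathcal P^\tau)$ is a saddle point. //

**Example:** Let $\mathcal M$ consist of the i.i.d. coins with bias in an uncountable Borel subset of $[0,1]$, so that $\kappa=1$. When the tosses are observed one at a time, the uniform prior on the bias weakly merges to every member. Kalai and Lehrer observed that this particular prior fails, for the fair coin, when the first $2^t$ tosses are known at time $t$. By Corollary 2, a single schedule makes every prior fail, however small the uncountable set of biases is.

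A schedule may release a great deal of information in one period. We next show that this is inessential. Call an information sequence $\mathcal Q$ *$k$-ary* if $\mathcal Q_1$ has at most $k$ cells and each cell of $\mathcal Q_t$ contains at most $k$ cells of $\mathcal Q_{t+1}$. In such a sequence, the rule that spreads its forecast evenly over the possible next cells has error at most $1-1/k$ under every measure.

**Theorem 3:** *Let $\mathcal M$ be analytic, $0<c<\kappa$ and $k\ge2$. There are a $k$-ary information sequence $\mathcal Q$ and a probability measure $\pi$ on $\Theta$ such that every rule $q$ for $\mathcal Q$ satisfies*
$$\mu_\theta\Big(\liminf_{T\to\infty}\frac1T\sum_{t=1}^Td_t(\mu_\theta,q)\ge1-\frac1k\Big)\ge c\quad\text{for }\pi\text{-almost every }\theta.\tag{9}$$

The even rule shows that $1-1/k$ cannot be increased. Theorem 2(i) shows that $c$ cannot exceed $\kappa$.

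**Proof:** Apply Lemma 2 to any information sequence $\mathcal P$. For $l\ge1$, define $D_l:\Omega\to\{1,\dots,k\}$ to equal $i$ on each event $B_{si}$ with $s$ of length $l-1$, and to equal $1$ elsewhere. By (a), $D_l$ is well defined and $\mathcal F_{m_l}$-measurable. On $B_x$ we have $D_l=x_l$.

Enumerate $\mathcal A$ as $A_1,A_2,\dots$, and choose strictly increasing integers $l_j\ge j^2$ with $A_j\in\mathcal F_{m_{l_j}}$. Announce $D_1,D_2,\dots$, one per period, inserting a period for the indicator of $A_j$ immediately after $D_{l_j}$. Let $\mathcal Q_t$ be the partition generated by the first $t$ announcements, with cells $Q_t(\omega)$. This is a $k$-ary information sequence.

Let $t_l$ be the number of announcements that precede $D_{l+1}$. Then $l\le t_l\le l+\sqrt l$, and every cell of $\mathcal Q_{t_l}$ belongs to $\mathcal F_{m_l}$. Given a rule $q$, put
$$Z_l(x,\omega)=q_{t_l}\big(\{D_{l+1}=x_{l+1}\}\,\big|\,Q_{t_l}(\omega)\big),\qquad \mathcal H_l=\sigma(x_1,\dots,x_l)\otimes\mathcal F_{m_l}.$$
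The variable $Z_l$ is $\mathcal H_{l+1}$-measurable, and is $\mathcal F_{m_l}$-measurable in $\omega$.

For $H\in\mathcal H_l$, averaging over $x_{l+1}$ gives $\mathbb E_l(Z_l1_H)\le\mathbb P_l(H)/k$. Two applications of (8) give
$$\mathbb E(Z_l1_H)\le\mathbb P(H)/k+2^{1-l}.$$
Taking $H=\{\mathbb E(Z_l|\mathcal H_l)>1/k\}$, we obtain
$$\mathbb E\big[\big(\mathbb E(Z_l|\mathcal H_l)-1/k\big)^+\big]\le2^{1-l}.$$
These bounds are summable, so $\limsup_l\mathbb E(Z_l|\mathcal H_l)\le1/k$ $\mathbb P$-a.s. By the strong law for bounded martingale differences,
$$\limsup_{n\to\infty}\frac1n\sum_{l=1}^nZ_l\le\frac1k\qquad\mathbb P\text{-a.s.}$$

Finally, $B_x\subseteq\{D_{l+1}=x_{l+1}\}$, so
$$d_{t_l}(\mu_x,q)\ge\mu_x(B_x|Q_{t_l})-Z_l.$$
The first term on the right tends to one $\mu_x$-a.s. on $B_x$. The periods $t_l$ have density one, errors are nonnegative, and $\mu_x(B_x)\ge c$. This proves (9). //

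With $k=2$, Theorem 3 and the Blackwell–Dubins theorem give the following.

**Corollary 3:** *An analytic family $\mathcal M$ is dominated if and only if, for every binary information sequence, there is a rule $q$ such that*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Td_t(\mu,q)<\frac12\quad\mu\text{-a.s., for every }\mu\in\mathcal M.$$

## 4. Weak Merging to Arbitrary Families

In this section neither the family nor the choice of prior is assumed to be regular. We use Martin's axiom, together with the negation of the continuum hypothesis, only through the following consequence. If a nonempty partial order has no uncountable set of pairwise incompatible elements, then any $\aleph_1$ dense subsets are met by one filter (Kunen, 1980, Chapter II).

**Theorem 4:**

*(i) Assume the continuum hypothesis. On $\{0,1\}^{\mathbb N}$ there is an uncountable family of pairwise singular probability measures such that, in every information sequence, some prior weakly merges to all its members.*

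*(ii) Assume Martin's axiom and the negation of the continuum hypothesis. For every undominated family and every information sequence $\mathcal P$, there is a schedule $\tau$ such that no rule weakly merges in $\mathcal P^\tau$ to all members of the family.*

Part (i) needs a lemma, which uses no additional axioms. The lemma also shows that, for a nonatomic prior on $\{0,1\}^{\mathbb N}$, no fixed countable collection of information sequences can replace "every information sequence" in the theorem of Kalai and Lehrer.

**Lemma 3:** *Let $\lambda$ be a nonatomic prior on $\Omega=\{0,1\}^{\mathbb N}$, let $G$ be an event with $\lambda(G)=1$, and let $\mathcal Q^1,\mathcal Q^2,\dots$ be information sequences. There is a probability measure $\mu$, singular to $\lambda$ and with $\mu(G)=1$, to which $\lambda$ weakly merges in every $\mathcal Q^j$.*

**Proof:** A *packing* is a countable collection of disjoint compact subsets of $G$, each of positive $\lambda$-probability, whose union has $\lambda$-probability one. It *respects* an event if each of its members lies in the event or in its complement. By inner regularity, given finitely many countable Borel partitions, some packing respects all their cells.

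Let $\varepsilon_n=(n+1)^{-1/2}$. Start with any packing $\mathcal K_0$, with $f_0=1$ and $T_0=0$. At stage $n\ge1$, use nonatomicity to choose a Borel function $\xi_n$, with values $\pm1$, whose $\lambda$-integral over each member of $\mathcal K_{n-1}$ is zero. Put
$$f_n=f_{n-1}(1+\varepsilon_n\xi_n),$$
so that $0<f_n\le2^n$. By Lévy's theorem there are $T_n>T_{n-1}$ and an event $N_n$ with $\lambda(N_n)\le4^{-n}$ such that, for $\omega\notin N_n$, $j\le n$ and $t\ge T_n$, the cell $Q_t^j(\omega)$ has positive $\lambda$-probability and
$$\big|E_\lambda\big(f_n\,\big|\,Q^j_t(\omega)\big)/f_n(\omega)-1\big|\le\varepsilon_n.\tag{10}$$
Choose a packing $\mathcal K_n$ that respects the members of $\mathcal K_{n-1}$, the events $\{\xi_n=1\}$ and $N_n$, the cylinders of length $n$, and the cells of $\mathcal Q^j_{T_n}$ for $j\le n$.

Each member of $\mathcal K_n$ lies in a member of $\mathcal K_{n-1}$. On each $K\in\mathcal K_{n-1}$ the function $f_{n-1}$ is constant, so $\int_Kf_n\,d\lambda=\int_Kf_{n-1}\,d\lambda$. We can therefore draw a random chain $K_0\supseteq K_1\supseteq\cdots$ in which $K_n$ equals $K\in\mathcal K_n$ with probability $\int_Kf_n\,d\lambda$. By compactness, its intersection is a single point of $G$. Let $\mu$ be the distribution of that point. Then $\mu(G)=1$ and
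$$\mu(E)=\int_Ef_n\,d\lambda\quad\text{for every event }E\text{ respected by }\mathcal K_n.\tag{11}$$

Under $\lambda$ the signs $\xi_n$ are independent and fair. By (11), under $\mu$ they are independent with means $\varepsilon_n$. Since $\sum_n\varepsilon_n^2=\infty$, the theorem of Kakutani (1948) on product measures shows that $\mu$ is singular to $\lambda$.

Also by (11), $\mu(N_n)\le2^{-n}$. So $\mu$-almost every $\omega$ lies outside $N_n$ for all large $n$. Fix $j$, and put $R_t(\omega)=\mu(Q_t^j(\omega))/\lambda(Q_t^j(\omega))$. Let $n\ge j$, $\omega\notin N_n$ and $T_n\le t\le T_{n+1}$. The packing $\mathcal K_{n+1}$ respects $Q_t^j(\omega)$, so $R_t(\omega)=E_\lambda(f_{n+1}|Q^j_t(\omega))$. Since $|f_{n+1}/f_n-1|\le\varepsilon_n$, inequality (10) yields
$$(1-\varepsilon_n)^2\le R_t(\omega)/f_n(\omega)\le(1+\varepsilon_n)^2.$$
Hence $R_t/R_{t+1}\to1$ $\mu$-a.s. By (2),
$$d_t(\mu,\lambda)=E_\mu\big((1-R_t/R_{t+1})^+\,\big|\,\sigma(\mathcal Q^j_t)\big).$$
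If a bounded sequence tends to zero almost surely, so do its conditional expectations along an increasing sequence of $\sigma$-fields (Blackwell and Dubins, 1962, Theorem 2). Thus $d_t(\mu,\lambda)\to0$ $\mu$-a.s. //

**Proof of Theorem 4:**

(i) There are continuum many information sequences, so we can list them as $\mathcal Q^\alpha$, $\alpha<\omega_1$. Let $\lambda$ be the fair coin measure. We construct measures $\mu_\alpha$, each carried by a $\lambda$-null event $S_\alpha$, together with priors $\nu_\alpha$.

At stage $\alpha$, let $\nu_\alpha$ be a mixture of $\lambda$ and the countably many $\mu_\beta$ with $\beta<\alpha$. Let $G_\alpha$ be the event on which all cells $Q^\alpha_t(\omega)$ have positive $\lambda$-probability and $d_t(\lambda,\nu_\alpha)\to0$ in $\mathcal Q^\alpha$. By the Blackwell–Dubins theorem, $\lambda(G_\alpha)=1$. Lemma 3 provides a measure $\mu_\alpha$, singular to $\lambda$ and carried by
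$$\bigcap_{\beta\le\alpha}G_\beta\ \setminus\ \bigcup_{\beta<\alpha}S_\beta,$$
to which $\lambda$ weakly merges in every $\mathcal Q^\beta$ with $\beta\le\alpha$.

The measures $\mu_\alpha$ are pairwise singular. We claim that $\nu_\beta$ weakly merges to all of them in $\mathcal Q^\beta$. For $\alpha<\beta$ this holds because $\mu_\alpha\ll\nu_\beta$. For $\alpha\ge\beta$ it follows from $\mu_\alpha(G_\beta)=1$ and
$$d_t(\mu_\alpha,\nu_\beta)\le d_t(\mu_\alpha,\lambda)+d_t(\lambda,\nu_\beta).$$

(ii) No mixture of countably many members dominates the family. So we can choose, recursively for $\alpha<\omega_1$, members $\mu_\alpha$ and events $E_\alpha$ with $\mu_\alpha(E_\alpha)>0$ and $\mu_\beta(E_\alpha)=0$ for all $\beta<\alpha$. The measures $\sigma_\alpha=\mu_\alpha(\cdot|E_\alpha)$ are pairwise singular. A rule that weakly merges to $\mu_\alpha$ also weakly merges to $\sigma_\alpha$, by the Blackwell–Dubins theorem and the triangle inequality. It therefore suffices to treat the family $W=\{\sigma_\alpha:\alpha<\omega_1\}$.

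Each pseudometric $\|\cdot\|_n$ is separable. After discarding countably many members, we may assume that every $\|\cdot\|_n$-ball centered in $W$ contains uncountably many members of $W$, for every $n$. By singularity, $\|\rho-\rho'\|_n\uparrow1$ for distinct $\rho,\rho'\in W$.

*Step 1: Choosing the schedule.* Given integers $\tau_1<\tau_2<\cdots$, say that two measures *jump at $t$* if
$$\|\rho-\rho'\|_{\tau_t}<1/3\quad\text{and}\quad\|\rho-\rho'\|_{\tau_{t+1}}>2/3.$$
A *condition* is a pair $(s,F)$, where $s=(\tau_1,\dots,\tau_l)$ is strictly increasing with $l\ge1$, and $F\subseteq W$ is a nonempty finite set in which any two distinct members jump at some $t<l$. A condition is strengthened by extending $s$ and enlarging $F$.

Let $(s,F)$ be a condition, with $F=\{\rho_1,\dots,\rho_p\}$. Choose a rational $\delta\in(0,1/3)$ such that the finitely many inequalities witnessing its jumps hold with a margin of $2\delta$. Suppose that $F'=\{\rho_1',\dots,\rho'_p\}\subseteq W$ satisfies $\|\rho_i-\rho_i'\|_{\tau_l}<\delta$ for every $i$. Then $((s,N),F\cup F')$ is a condition for all large $N$. Indeed, members with different indices jump where $\rho_i$ and $\rho_j$ did, while $\rho_i$ and $\rho_i'$, if distinct, jump at $l$.

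This has two consequences. First, among uncountably many conditions, uncountably many share $s$, $p$ and $\delta$. By separability, two of these are related as above, and so are compatible. Second, taking $\rho_1'=\sigma_\alpha$ close to $\rho_1$ and $\rho_i'=\rho_i$ otherwise, we can lengthen $s$ and add a member with arbitrarily large index $\alpha$. Thus, for each $\gamma<\omega_1$ and each $n$, the conditions of length at least $n$ that contain some $\sigma_\alpha$ with $\alpha>\gamma$ are dense.

A filter meeting these $\aleph_1$ dense sets yields a schedule $\tau$ and an uncountable set $W'\subseteq W$ in which any two distinct members jump at some $t$.

*Step 2: No rule succeeds.* Suppose that $q$ weakly merges in $\mathcal P^\tau$ to every member of $W'$. By bounded convergence, there is a $T$ such that uncountably many $\rho\in W'$ satisfy
$$E_\rho\, d^\tau_t(\rho,q)\le1/6\quad\text{for all }t\ge T.$$
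By separability, two of them, $\rho\ne\rho'$, satisfy $\|\rho-\rho'\|_{\tau_T}<1/3$. They must then jump at some $t\ge T$.

For $A\in\mathcal F_{\tau_{t+1}}$, put $\varphi(\omega)=q_t(A|P_{\tau_t}(\omega))$. Apply (1) to $A$ under $\rho$, and to its complement under $\rho'$. Since forecasts have mass at most one, this gives
$$\rho(A)\le E_\rho\varphi+1/6,\qquad E_{\rho'}\varphi\le\rho'(A)+1/6.$$
Moreover $E_\rho\varphi-E_{\rho'}\varphi\le\|\rho-\rho'\|_{\tau_t}<1/3$. Hence $\rho(A)-\rho'(A)<2/3$ for every $A\in\mathcal F_{\tau_{t+1}}$, which contradicts the jump at $t$. //

The family in part (i) is undominated. Each of the two hypotheses in Theorem 4 is consistent with ZFC if ZFC is consistent (Kunen, 1980). We obtain:

**Corollary 4:** *If ZFC is consistent, it neither proves nor refutes the following statement: a family of probability measures on $\{0,1\}^{\mathbb N}$ is dominated whenever, in every information sequence, some prior weakly merges to all its members.*

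## References

Ben-David, S., P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff (2019), "Learnability Can Be Undecidable," *Nature Machine Intelligence*, 1, 44–48.

Blackwell, D. and L. Dubins (1962), "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882–886.

Burgess, J. P. and R. D. Mauldin (1981), "Conditional Distributions and Orthogonal Measures," *Annals of Probability*, 9, 902–906.

Dellacherie, C. (1969–70), "Ensembles minces associés à une capacité," *Séminaire de théorie du potentiel*, 13, exposé 2, 1–19.

Kabanov, Yu. M., R. Sh. Liptser and A. N. Shiryaev (1977), "On the Question of Absolute Continuity and Singularity of Probability Measures," *Mathematics of the USSR-Sbornik*, 33, 203–221.

Kakutani, S. (1948), "On Equivalence of Infinite Product Measures," *Annals of Mathematics*, 49, 214–224.

Kalai, E. and E. Lehrer (1994), "Weak and Strong Merging of Opinions," *Journal of Mathematical Economics*, 23, 73–86. Earlier version: Northwestern University Discussion Paper No. 983.

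Kechris, A. S. (1995), *Classical Descriptive Set Theory*, Springer.

Kunen, K. (1980), *Set Theory: An Introduction to Independence Proofs*, North-Holland.

Lehrer, E. and R. Smorodinsky (1996), "Compatible Measures and Merging," *Mathematics of Operations Research*, 21, 697–706.

Noguchi, Y. (2015), "Merging with a Set of Probability Measures: A Characterization," *Theoretical Economics*, 10, 411–444.

Oakes, D. (1985), "Self-Calibrating Priors Do Not Exist," *Journal of the American Statistical Association*, 80, 339.

Ryabko, D. (2010), "On Finding Predictors for Arbitrary Families of Processes," *Journal of Machine Learning Research*, 11; arXiv:0912.4883.

Ryabko, D. (2011), "On the Relation between Realizable and Nonrealizable Cases of the Sequence Prediction Problem," *Journal of Machine Learning Research*, 12; arXiv:1005.5603.

Sandroni, A. and R. Smorodinsky (1999), "The Speed of Rational Learning," *International Journal of Game Theory*, 28, 199–210.

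Yosida, K. and E. Hewitt (1952), "Finitely Additive Measures," *Transactions of the American Mathematical Society*, 72, 46–66.
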